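# Semirandom Planted Bipartite Subgraphs: A Short Proof via Non-Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *semirandom planted bipartite subgraph problem*, an arbitrary bipartite graph is placed on a set $S$ of $k$ out of $n$ vertices. Each pair with exactly one endpoint in $S$ then becomes an edge independently with probability $1/2$, and an adversary who sees these edges chooses the graph outside $S$. Louis and Vora [10] gave a polynomial time algorithm that lists $n^{12}$ subgraphs, one of which is close to $S$ with probability $0.99$, when the color classes have size ratio at most $t<3$ and $k=\Omega_t(\sqrt{n\log n})$.

We give a short, self-contained proof of their theorem. We run the greedy test of [3] on the common non-neighborhood of at most four guessed vertices, and a few lines of counting then reduce the analysis to that of a planted clique. We also prove the one estimate needed about the random cut, using only standard bounds for sums of independent signs. The proof gives a list of size $n^{11}$ whose good member contains all of $S$. It extends to every fixed $t$ and every fixed number of color classes of comparable size, with a larger polynomial list.

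**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis

**Keywords and phrases** Semirandom Models, Planted Subgraphs, List Decoding, Greedy Algorithms

## 1 Introduction

Large independent sets are hard to find in the worst case, even approximately [7], and finding a largest induced bipartite subgraph is NP-hard [17]. Planted models ask how much randomness makes such problems easy. For a clique of size $k$ hidden in a uniformly random graph, [2] showed that $k=\Omega(\sqrt n)$ suffices.

The semirandom models of Feige and Kilian [4] keep much less randomness. In the version studied here, only the edges leaving the planted set are random. The adversary can imitate the planted set elsewhere, so the algorithm is allowed to return a list. For cliques, [3] gave a greedy algorithm that works when $k=\Omega(\sqrt n\log^2 n)$, and [6] improved the analysis to $k=\Omega(\sqrt{n\log n})$. Louis and Vora [10] extended this algorithm to the following model.

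▶ **Definition 1** (SRPB$(n,k,p,t)$, [10]). *A graph $G$ on $V=[n]$ is generated in three steps.*

1. *A set $S$ of $k$ vertices receives an arbitrary bipartite graph whose color classes $S_1,S_2$ satisfy $|S_1|\le |S_2|\le t|S_1|$.*
2. *Each pair in $S\times(V\setminus S)$ becomes an edge independently with probability $p$.*
3. *Knowing the outcome of both steps, an adversary picks the graph on $V\setminus S$.*

The main theorem of [10] is the following.

▶ **Theorem 2** ([10, Theorem 3]). *Let $\epsilon>0$, $t\in[1,3)$ and $k\ge\Omega\big(\epsilon^{-1/2}(3-t)^{-2}\sqrt{n\log n}\big)$. From an instance of SRPB$(n,k,1/2,t)$ one can compute, in polynomial time, at most $n^{12}$ subgraphs such that with probability $0.99$ one of them, $W$, satisfies $|S\setminus W|=O(\epsilon k)$ and $|W\setminus S|=o(k)$.*

We prove it in a slightly stronger form.

▶ **Theorem 3.** *Let $t\in[1,3)$ and $k\ge \frac{10^5}{3-t}\sqrt{n\ln n}$. On an instance of SRPB$(n,k,1/2,t)$, a deterministic polynomial time algorithm outputs at most $n^{11}$ induced subgraphs such that, with probability at least $0.99$, one of them has a vertex set $W$ with*
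$$S\subseteq W\qquad\text{and}\qquad |W\setminus S|=O(n^2/k^3)=o(k).$$

This implies Theorem 2. For $\epsilon\le1$ we have $\epsilon^{-1/2}(3-t)^{-2}\ge\frac1{2(3-t)}$, so Theorem 3 applies. For $\epsilon>1$ the empty graph, which we always include in the list, already qualifies.

The same lemmas handle more colors. In SRPT$(n,k,p)$, also from [10], Step 1 plants an arbitrary tripartite graph with classes of size $k/3$. The next statement implies [10, Theorem 5] in the same way.

▶ **Theorem 4.** *For SRPT$(n,k,1/2)$ with $k\ge 144000\sqrt{n\ln n}$, the conclusion of Theorem 3 holds with list size $n^{18}$.*

▶ **Theorem 5.** *Fix $r\ge2$ and $\delta\in(0,1/r]$. Suppose that $p=1/2$ and that Step 1 plants an arbitrary $r$-partite graph whose classes each have at least $\delta k$ vertices. If $k\ge\frac{6000}{\delta}\sqrt{n\ln n}$, the conclusion of Theorem 3 holds with list size $n^{r(3+4\log_2(2/\delta))}$ and $|W\setminus S|=O_{r,\delta}(n^2/k^3)$.*

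Taking $r=2$ and $\delta=1/(1+t)$ gives an analogue of Theorem 2 for every fixed $t\ge3$, a case left open in [10]. That paper also proves a separate result with list size $n^4$ when $k$ is at least about $n^{3/4}\log n$. We do not reprove that result.

### 1.1 Other Related Work

**Random and Semirandom Models.** [9] recovers a regular bipartite graph planted in a random graph, even against a monotone adversary. [12] approximately recovers a planted $r$-colorable graph when the cut is adversarial and the outside edges are random, the reverse of our setting. [5] treats a random cut when the planted graph covers almost all the vertices.

**Deletion Models.** For worst case graphs, [1] gives an $O(\sqrt{\log n})$ approximation to the number of deletions needed to reach a bipartite graph. Such a guarantee is informative only when the graph is already nearly bipartite.

**Sources of the Techniques.** The test based on a product of three rows, and the averaging over triples, are due to [3]. Recovering the color classes separately and taking unions follows [10].

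Lemma 8 below is a version of the 1-norm estimate of [6], which builds on Wootters [16], and our proof follows their outline. The difference is that inequality (2) replaces their symmetrization, contraction and Gaussian comparison steps. It is modeled on the usual coordinate-by-coordinate proof of the contraction principle [11].

Guessing a few planted vertices and passing to their common neighborhood appears in [2]. Shrinking a set around an independent set by deleting the neighborhoods of a few of its members is the idea of the Kleitman–Winston method [8, 14]. What we add is the use of this idea to select the coordinates of the test.

## 2 Proof Overview

Let $G_v\in\{\pm1\}^V$ have $G_v(y)=1$ exactly when $vy$ is an edge, so $G_v(v)=-1$. A *triple* is a set of three vertices, and for a triple $\alpha$ we put $G_\alpha(y)=\prod_{i\in\alpha}G_i(y)$. For $U\subseteq V$ write $\langle a,b\rangle_U=\sum_{y\in U}a(y)b(y)$. The test of [3] guesses $\alpha$ and accepts $v$ when $\langle G_\alpha,G_v\rangle_V$ is large.

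**Strong correlation inside a color class.** Suppose $\alpha$ and $v$ lie in a color class $A$. Each coordinate of $A$ contributes $+1$ to the inner product, but the other class may cancel this contribution.

The proof in [10] works around the cancellation by covering most of $A$ with two tests. It needs an inclusion-exclusion lemma for three neighborhoods, an auxiliary graph in which triples act as vertices, a case distinction, and several rounds of averaging over vertices and pairs to find compatible triples.

We delete the offending coordinates instead. A coordinate can contribute $-1$ only if it is adjacent to a vertex of $\alpha\cup\{v\}$. So if cancellation ever occurs, at most four vertices of $A$ are together adjacent to nearly half of $S$, or more. Deleting their neighbors keeps all of $A$. Since $|A|>k/4$, the class $A$ is now a majority of what remains of $S$. After this, *every* triple of $A$ is correlated with *every* vertex of $A$, just as in a clique.

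**Weak correlation with vertices outside $S$.** We show that no vector in $[-1,1]^{V\setminus S}$ is strongly correlated with $n$ different triples of $S$. Deleting coordinates only puts zeros into the adversary's vectors, so this statement still applies. Hence the test accepts an outside vertex at most $n^2$ times in total over the $\Theta(k^3)$ triples of $A$, and some triple accepts only $O(n^2/k^3)$ of them.

## 3 Algorithm and Analysis

We fix $S$, the graph on $S$ and its color classes. All probabilities are over the cut edges. We use two standard facts [13, Chapter 2] about random variables $X_1,\dots,X_N$, each of which is a sum of at most $n$ independent uniform signs:
$$\Pr[|X_1|\ge x]\le 2e^{-x^2/2n}\quad(x>0,\ \text{Hoeffding's inequality}),\qquad \mathbb E\max_i X_i\le\sqrt{2n\ln N}.$$
The $X_i$ need not be independent of one another.

### 3.1 Semirandom Planted Bipartite Subgraph

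Let $\lambda=1000\sqrt{n\ln n}$. For $F\subseteq V$, let $U_F$ be the set of vertices with no neighbor in $F$. For a triple $\alpha$ define
$$V_{F,\alpha}=\{v\in V:\ \langle G_\alpha,G_v\rangle_{U_F}\ge2\lambda\}.$$

> **Algorithm 1** Greedy algorithm with parameters $(s_1,\dots,s_r)$.
>
> 1. Output the empty graph.
> 2. For all triples $\alpha_1,\dots,\alpha_r$ and all sets $F_1,\dots,F_r\subseteq V$ with $|F_j|\le s_j$, output the subgraph induced by $V_{F_1,\alpha_1}\cup\dots\cup V_{F_r,\alpha_r}$.

There are at most $(n^s+1)\binom n3<n^{s+3}$ pairs $(F,\alpha)$ with $|F|\le s$. So the list has size at most $n^{\sum_j(s_j+3)}$, and the running time is polynomial for fixed parameters.

▶ **Definition 6.** *Let $A\subseteq S$ be an independent set. A set $F\subseteq A$ is a* mask *for $A$ if $\langle G_\alpha,G_v\rangle_{U_F\cap S}\ge3\lambda$ for every triple $\alpha\subseteq A$ and every $v\in A$.*

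Being a mask depends only on the planted graph. Put $\rho(F)=|U_F\cap S|$, and let $F$ and $Q=\alpha\cup\{v\}$ be subsets of $A$. On $U_{F\cup Q}$ we have $G_\alpha(y)G_v(y)=(-1)^4=1$. Also $A\subseteq U_{F\cup Q}\subseteq U_F$, because $A$ is independent. Therefore
$$\langle G_\alpha,G_v\rangle_{U_F\cap S}\ \ge\ 2\rho(F\cup Q)-\rho(F)\ \ge\ 2|A|-\rho(F).\tag{1}$$

The next lemma is all that we need to know about the planted edges.

▶ **Lemma 7.** *Let $s\in\{1,2,3,4\}$. Every independent set $A\subseteq S$ with $|A|\ge(\frac12-\frac s{16})k+3\lambda$ has a mask of size at most $s$.*

**Proof.** If $\emptyset$ is a mask, we are done. Otherwise (1) gives a set $Q\subseteq A$ with $|Q|\le4$ and $2\rho(Q)-k<3\lambda$. So more than $(k-3\lambda)/2$ vertices of $S$ have a neighbor in $Q$. Assign each of them to one such neighbor, and let $F$ consist of the $\min(s,|Q|)$ vertices of $Q$ that receive the most. Then
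$$\rho(F)\le k-\frac s4\cdot\frac{k-3\lambda}2\le\Big(1-\frac s8\Big)k+3\lambda\le 2|A|-3\lambda .$$
By (1), $F$ is a mask. ◀

We now limit what the adversary can do.

▶ **Lemma 8.** *With probability at least $0.994$, the following holds for all $u\in[-1,1]^{V\setminus S}$ simultaneously: fewer than $n$ triples $\alpha\subseteq S$ satisfy $\langle G_\alpha,u\rangle_{V\setminus S}\ge\lambda$.*

**Proof.** Let $B$ range over the families of exactly $n$ triples of $S$. If there are none, the lemma is trivial. Let $y$ range over $V\setminus S$, and put $Z_y(B)=\sum_{\alpha\in B}G_\alpha(y)$. If some $u$ has inner product at least $\lambda$ with $G_\alpha$ for all $\alpha\in B$, then $n\lambda\le\sum_y u(y)Z_y(B)\le\sum_y|Z_y(B)|$. By Markov's inequality, it suffices to prove
$$\mathbb E\max_B\sum_y|Z_y(B)|\le0.006\,n\lambda .$$

The random vectors $Z_y=(Z_y(B))_B$ have three properties.

- They are independent, since $Z_y$ depends only on the pairs between $y$ and $S$.
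- $Z_y$ and $-Z_y$ have the same distribution, since flipping all these pairs negates every $G_\alpha(y)$.
- $\mathbb E|Z_y(B)|\le(\mathbb E Z_y(B)^2)^{1/2}=\sqrt n$, since $\mathbb E\,G_\alpha(y)G_\beta(y)=0$ for $\alpha\ne\beta$.

We claim that for each $y$ and any fixed real numbers $c(B)$,
$$\mathbb E\max_B\big(c(B)+|Z_y(B)|\big)\le\mathbb E\max_B\big(c(B)+2Z_y(B)\big)+\sqrt n.\tag{2}$$
Let $D$ maximize $c$, and let $M_\pm=\max_B(c(B)\pm2Z_y(B))$. For any $B$, one of $M_+,M_-$ is at least $c(B)+2|Z_y(B)|$. The other is at least $c(D)-2|Z_y(D)|\ge c(B)-2|Z_y(D)|$. Averaging the two bounds gives
$$c(B)+|Z_y(B)|\le\tfrac12(M_++M_-)+|Z_y(D)|.$$
Maximize over $B$ and take expectations. Since $\mathbb EM_-=\mathbb EM_+$ and $D$ is not random, (2) follows.

Now replace $|Z_y(B)|$ by $2Z_y(B)$ for one $y$ at a time. At each step, condition on the other vectors and apply (2), with $c(B)$ equal to the sum of the other terms. This gives
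$$\mathbb E\max_B\sum_y|Z_y(B)|\ \le\ n\sqrt n+2\,\mathbb E\max_B\sum_yZ_y(B)\ \le\ n\sqrt n+2n\,\mathbb E\max_{\alpha\subseteq S}\sum_yG_\alpha(y).$$
The last maximum is over at most $n^3$ sums of independent uniform signs, so its expectation is at most $\sqrt{6n\ln n}$. The total is at most $6n\sqrt{n\ln n}=0.006\,n\lambda$. ◀

Once masks are available, the clique analysis of [3] goes through.

▶ **Lemma 9.** *Fix disjoint independent sets $A_1,\dots,A_r\subseteq S$ with masks $F_1,\dots,F_r$ before the cut is drawn, and suppose $|A_j\setminus F_j|\ge m\ge3$ for all $j$. With probability at least $0.99$, there are triples $\alpha_1,\dots,\alpha_r$ such that for all $j$,*
$$A_j\subseteq V_{F_j,\alpha_j}\qquad\text{and}\qquad|V_{F_j,\alpha_j}\setminus S|\le27n^2/m^3 .$$

**Proof.** Write $(A,F)$ for any of the pairs $(A_j,F_j)$. For each triple $\alpha\subseteq A\setminus F$, consider the inequalities
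$$|\langle G_\alpha,G_v\rangle_{U_F\setminus S}|<\lambda\quad\text{for } v\in A,\tag{3}$$
$$|\langle G_\alpha,G_v\rangle_{U_F\cap S}|<\lambda\quad\text{for } v\notin S.\tag{4}$$
For (3), choose $i\in\alpha\setminus\{v\}$ and condition on all cut pairs not containing $i$. Since $i\notin F$, this fixes $U_F$ and the other three factors of each term, while the signs $G_i(y)$ for $y\notin S$ remain independent and uniform. For (4), the planted graph fixes $U_F\cap S$ and the values of $G_\alpha$ on it, while the signs $G_v(y)$ for $y\in S$ are independent and uniform.

So each inequality fails with probability at most $2e^{-\lambda^2/2n}=2n^{-500000}$. There are at most $n^4$ of them over all $j$. Hence with probability at least $0.99$ they all hold, and so does the conclusion of Lemma 8. Assume this from now on.

Let $\alpha\subseteq A\setminus F$ be a triple. For $v\in A$, Definition 6 and (3) give $\langle G_\alpha,G_v\rangle_{U_F}\ge3\lambda-\lambda$. Thus $A\subseteq V_{F,\alpha}$.

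For $v\notin S$, let $u_v\in[-1,1]^{V\setminus S}$ equal $G_v$ on $U_F\setminus S$ and $0$ elsewhere. If $v\in V_{F,\alpha}$, then (4) gives $\langle G_\alpha,u_v\rangle_{V\setminus S}\ge\lambda$. The vector $u_v$ is the same for every $\alpha$, so by Lemma 8 this happens for fewer than $n$ triples. Summing over $v$,
$$\sum_{\alpha\subseteq A\setminus F}|V_{F,\alpha}\setminus S|\le n^2 .$$
The sum has $\binom{|A\setminus F|}3\ge(m/3)^3$ terms, so one of them is at most $27n^2/m^3$. ◀

**Proof of Theorem 3.** Run Algorithm 1 with parameters $(4,1)$. The list has size at most $n^{11}$. The hypothesis gives $(3-t)k\ge100\lambda$, and hence $k\ge50\lambda$. Therefore
$$|S_1|\ge\frac k{1+t}\ge\frac k4+\frac{(3-t)k}{16}\ge\frac k4+3\lambda,\qquad |S_2|\ge\frac k2\ge\frac{7k}{16}+3\lambda .$$
By Lemma 7, $S_1$ has a mask of size at most $4$ and $S_2$ has a mask of size at most $1$. Apply Lemma 9 with $m=k/4$. With probability at least $0.99$, the list contains a set $W\supseteq S$ with $|W\setminus S|=O(n^2/k^3)$. This is $O(k/\log^2n)$, because $k\ge\sqrt{n\ln n}$. ◀

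This completes the proof of the main theorem. The next two subsections are extensions.

### 3.2 Semirandom Planted Tripartite Subgraph

**Proof of Theorem 4.** Run Algorithm 1 with parameters $(3,3,3)$, which gives list size at most $n^{18}$. Since $k\ge144\lambda$, each class has size $\frac k3=\frac{5k}{16}+\frac k{48}\ge\frac{5k}{16}+3\lambda$. By Lemma 7, each class has a mask of size at most $3$. Apply Lemma 9 with $m=k/4$. ◀

### 3.3 Unbalanced Classes and More Colors

For smaller classes we repeat the deletion step.

**Proof of Theorem 5.** Let $A$ be a color class, so $|A|\ge\delta k\ge6\lambda$. Start with $F=\emptyset$. While $F$ is not a mask, (1) supplies a set $Q\subseteq A$ of at most four vertices with
$$\rho(F\cup Q)-3\lambda<\tfrac12\big(\rho(F)-3\lambda\big),$$
and we replace $F$ by $F\cup Q$. The quantity $\rho(F)-3\lambda$ starts below $k$ and is always at least $|A|-3\lambda\ge\delta k/2$. So the process stops, with a mask of size at most $s=4\lfloor\log_2(2/\delta)\rfloor$.

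Since $2/\delta\le k\le n$, we have $s\le4\log_2n\le3\lambda\le\delta k/2$. Run Algorithm 1 with parameters $(s,\dots,s)$ and apply Lemma 9 with $m=\delta k/2$. ◀

## 4 Conclusion

After the neighbors of a few of its vertices are deleted, a color class responds to the greedy test as a planted clique does. This gives a short proof of the theorem of [10], with no planted vertices lost, and it covers any fixed imbalance between the classes.

Our lists remain much longer than the roughly $\binom{n/k}{2}$ asked for in [10], and the exponent in Theorem 5 grows with the imbalance. It would be interesting to improve either bound. Another question is whether $k$ can be lowered to order $\sqrt n$, the scale of the known lower bound for semirandom cliques [15].

## References

1. Amit Agarwal, Moses Charikar, Konstantin Makarychev, and Yury Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, pages 573–581, 2005.
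2. Noga Alon, Michael Krivelevich, and Benny Sudakov. Finding a large hidden clique in a random graph. In *SODA*, pages 594–598, 1998.
3. Jarosław Błasiok, Rares-Darius Buhai, Pravesh K. Kothari, and David Steurer. Semirandom planted clique and the restricted isometry property. In *FOCS*, pages 959–969, 2024. arXiv:2404.14159.
4. Uriel Feige and Joe Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 63(4):639–671, 2001.
5. Suprovat Ghoshal, Anand Louis, and Rahul Raychaudhury. Approximation algorithms for partially colorable graphs. In *APPROX/RANDOM*, pages 28:1–28:20, 2019.
6. Venkatesan Guruswami and Hsin-Po Wang. Semirandom planted clique via 1-norm isometry property. In *IPCO*, pages 270–282, 2025. arXiv:2506.17916.
7. Johan Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182(1):105–142, 1999.
8. Daniel J. Kleitman and Kenneth J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.
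9. Akash Kumar, Anand Louis, and Rameesh Paul. Exact recovery algorithm for planted bipartite graph in semi-random graphs. In *ICALP*, pages 84:1–84:20, 2022.
10. Anand Louis and Kirtan Vora. Semirandom planted bipartite subgraphs. In *SWAT*, 2026. doi:10.4230/LIPIcs.SWAT.2026.32.
11. Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.
12. Anand Louis, Rameesh Paul, and Prasad Raghavendra. Robust algorithms for recovering planted $r$-colorable graphs. In *COLT*, pages 3766–3794, 2025.
13. Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
14. Wojciech Samotij. Counting independent sets in graphs. *European Journal of Combinatorics*, 48:5–18, 2015. arXiv:1412.0940.
15. Jacob Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.
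16. Mary Wootters. On the list decodability of random linear codes with large error rates. In *STOC*, 2013. arXiv:1302.2261.
17. Mihalis Yannakakis. Node- and edge-deletion NP-complete problems. In *STOC*, pages 253–264, 1978.
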